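# Mean-Variance Controls with a Hidden Markov Chain: Growth Rates of the Efficient Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by flow allocation in networks, Yang, Yin, and Zhang posed a mean-variance problem in which the controller sees the driving noise and a noisy reading of a hidden Markov chain, but not the controlled state. This work determines how the squared slope $S(T)$ of its efficient frontier grows with the horizon $T$. We assume a stationary irreducible chain, time-independent excess rates and invertible volatilities, a deterministic riskless rate, and unconstrained controls. The answer depends on an index $\nu\in\{0,1,\dots,\infty\}$ computed by linear algebra. If $\nu=0$, the growth is exponential. If $\nu=\infty$, then $S$ is asymptotically linear or identically zero. Otherwise $S(T)\sim c\,T^{2^\nu/(2^\nu-1)}$, and all of the exponents $2,\frac43,\frac87,\dots$ occur. The constant $c$ is given by iterated matrix square roots and an average over the stationary Wonham filter.

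**Key Words.** Mean-variance control, hidden Markov chain, Wonham filter, efficient frontier, high-gain feedback.

## 1 Introduction

In a networked system, a total flow is shared among nodes whose growth rates and volatilities depend on an environment, such as traffic or weather, that a sensor reports with noise. Yang, Yin, and Zhang [13] modeled this by a diffusion modulated by a hidden Markov chain, and asked for the least terminal variance compatible with a given terminal mean. Their information pattern is unusual: the controller sees the sensor and the Brownian motion driving the nodes, but not the flow. They replaced the coefficients by their Wonham filter estimates and treated the resulting problem numerically.

This paper returns to the problem before that replacement and asks how fast the efficient frontier improves with the horizon. The object of study is its squared slope $S(T)$, the largest ratio of squared excess mean to variance.

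Mean-variance analysis began with Markowitz [9]. In continuous time, Zhou and Li [14] found $S(T)=e^{\theta^2T}-1$ for a constant market price of risk $\theta$, and Zhou and Yin [15] treated observable regimes. Hidden drifts with observed prices were studied in [4, 12]. Observed prices reveal both the wealth and the volatility; see [7]. The closest earlier work is that of Mania, Tevzadze, and Toronjadze [8]. They allow unobserved wealth but require observable coefficients. For constant coefficients their backward equation is
$$\dot V=\frac{\theta^2V^2}{1-\varrho^2+\varrho^2V},$$
where $\varrho$ is the correlation between the observed and the driving noise. For $\theta\ne0$, it gives exponential growth of $S$ if $\varrho^2=1$ and linear growth otherwise.

Hidden coefficients produce infinitely many rates between these two. Suppose that one node has a regime-dependent volatility and another has only a regime-dependent drift. Hold the second in proportion to a smoothed derivative of the noise of the first. Its drift then imitates a volatility and cancels most of the unobservable risk. The price is a large observable risk, which feedback removes over time. This device can be nested, and the index $\nu$ counts the layers needed.

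Under assumptions (A1)–(A2) below, and for unconstrained controls, the contributions are as follows.

1. For $1\le\nu<\infty$, we prove $S(T)\sim[(1-2^{-\nu})KT]^{2^\nu/(2^\nu-1)}$ with an explicit $K$, and construct controls that approach this value. Every such $\nu$ occurs.
2. For $\nu=0$, we find the exponential rate. For $\nu=\infty$, we prove that $S(T)/T$ has a finite limit, which is positive unless $S\equiv0$.
3. We show that the model with filtered coefficients has the wrong order of growth whenever $\nu\ne0$ and some allocation has a positive excess rate in all regimes.

To our knowledge, the intermediate rates and the classification are new. Several ingredients have precedents. The filter of Section 3 is of the type found by Björk [2]. Revealing the future of the sensor to obtain a bound is an information relaxation in the sense of [3]. The recursion defining $\nu$ resembles those of deterministic singular control [6], and exponents $2^{-n}$ arise in a similar way in Sturm's error bounds [10].

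Section 2 formulates the problem and defines $\nu$ and $K$. Section 3 passes to a completely observable problem. Section 4 approximates the optimal costs and controls. Section 5 proves the growth rates, and Section 6 gives examples and further remarks.

## 2 Formulation

A prime denotes transposition, $\mathbf 1=(1,\dots,1)'\in\mathbb R^m$, and inequalities between vectors are componentwise. For a quadratic form $W$, we write $W(\cdot,\cdot)$ for its bilinear form. The generic positive constants $c,C$ never depend on $T$, on $\varepsilon$, or on the sample point.

Let $\alpha(t)$, $t\in\mathbb R$, be a Markov chain on $\{1,\dots,m\}$, $m\ge2$, with generator $Q=(q_{ij})$. Let $w=(w^1,\dots,w^d)'$ be a standard Brownian motion and $w_0$ a two-sided scalar one. The three processes are independent. As in [13], the sensor and the total flow satisfy
$$dy=g(\alpha)\,dt+\sigma_0\,dw_0,\qquad dx=[r(t)x+B(\alpha)u]\,dt+u'\sigma(\alpha)\,dw. \tag{2.1}$$
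Here $y(0)=0$, $x(0)$ is given, $\sigma_0>0$, $g$ is arbitrary, $B(i)\in\mathbb R^{1\times d}$, and $\sigma(i)\in\mathbb R^{d\times d}$. Let $\mathcal F_t$ be generated by $w(s),y(s)$, $0\le s\le t$. An $\mathbb R^d$-valued control is *admissible* if it is $\mathcal F_t$-progressive and $\mathbb E\int_0^T|u|^2dt<\infty$. We assume throughout:

- **(A1)** The chain is irreducible and stationary, with invariant row vector $\pi$.
- **(A2)** The rate $r$ is deterministic and locally bounded, $B(i)$ and $\sigma(i)$ do not depend on time, and each $\sigma(i)$ is invertible.

Define the gain and the squared slope by
$$G_T(u)=\int_0^T\big[B(\alpha)u\,dt+u'\sigma(\alpha)\,dw\big],\qquad S(T)=\sup_u\frac{(\mathbb EG_T(u))^2}{\operatorname{Var}G_T(u)},$$
with $0/0=0$. Absorbing $\exp\int_t^Tr$ into $u(t)$ shows that, when $S(T)>0$, the infimum of $\operatorname{Var}x(T)$ subject to $\mathbb Ex(T)=\kappa$ is $(\kappa-x(0)e^{\int_0^Tr})^2/S(T)$. We therefore take $r=0$. Minimizing over scalar multiples of $u$ gives
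$$V(T):=\inf_u\mathbb E\,(1+G_T(u))^2=\frac1{1+S(T)}. \tag{2.2}$$
Bounded controls are dense among the admissible ones, so they give the same infimum.

The stationary Wonham filter $p^i(t)=\mathbb P(\alpha(t)=i\mid y(s)-y(t),\,s\le t)$ satisfies [11]
$$dp^i=\sum_jq_{ji}p^j\,dt+\sigma_0^{-1}p^i(g(i)-\bar g)\,d\widehat w,\qquad \bar g=\sum_ig(i)p^i, \tag{2.3}$$
where $\widehat w$ is the innovation. The filter is a time-invariant function of the mixing process formed by $\alpha$ and the increments of $w_0$. Hence it is ergodic under every nonzero shift.

Let $B$ be the $m\times d$ matrix with rows $B(i)$, and define $m\times d$ matrices $\Sigma_k$ by $(\Sigma_ke)_i=(e'\sigma(i))_k$.

**Definition 2.1.** Put $L_0=\mathbb R\mathbf 1$, $U_{-1}=\{0\}$, and, for $n\ge0$,
$$U_n=\{e\in\mathbb R^d:\Sigma_ke\in L_n\text{ for all }k\},\qquad L_{n+1}=L_0+BU_n.$$
The *index* is $\nu=\inf\{n\ge0:\mathbf 1\in BU_n\}$, with $\inf\emptyset=\infty$.

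Both sequences of subspaces increase. The space $U_0$ consists of the allocations whose volatility does not depend on the regime. The index involves neither $Q$ nor the sensor.

For a vector $a\ge0$, put
$$D_a(f)=\sum_{i,j}a_iq_{ij}(f_j-f_i)^2,\qquad \|f\|^2=D_{\mathbf 1}(f).$$
If all $a_i>0$, the kernel of $D_a$ is $L_0$.

Suppose that $\nu<\infty$ and $a\in(0,\infty)^m$, and write $\gamma=2^{-\nu}$. Choose a $D_a$-orthonormal basis of $\mathbb R^m/L_0$ adapted to $L_1\subset\dots\subset L_\nu$. Its blocks of coordinates are linear maps $J_0,\dots,J_\nu$, the last possibly zero, such that
$$D_a(f)=\sum_{n=0}^\nu|J_nf|^2,\qquad L_n=\{f:J_jf=0\text{ for }n\le j\le\nu\}\quad(n\le\nu). \tag{2.4}$$
For $e\in U_0$, let $R_0(e)=|e'\sigma(i)|^2$, which is independent of $i$. For $n<\nu$, define symmetric matrices $M_n,P_n$ and a form $R_{n+1}$ by
$$
\begin{gathered}
v'M_nv=\min\{R_n(e):e\in U_n,\ J_nBe=v\},\qquad P_n=M_n^{1/2},\\
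R_{n+1}(e)=\sum_k(J_n\Sigma_ke)'P_n(J_n\Sigma_ke).
\end{gathered}\tag{2.5}
$$
The map $J_nB$ sends $U_n$ onto the range of $J_n$ and vanishes on $U_{n-1}$. By induction, the kernel of $R_n$ in $U_n$ is $U_{n-1}$, and $M_n$ is positive definite. Finally, set
$$\Lambda(a)=\min\{R_\nu(e):e\in U_\nu,\ Be=\mathbf 1\},\qquad K=\mathbb E\frac1{\Lambda(p(0))}. \tag{2.6}$$
Since $\mathbf 1\notin BU_{\nu-1}$, we have $\Lambda(a)>0$. The next lemma and Lemma 3.1 show that $0<K<\infty$.

**Lemma 2.2.** *The number $\Lambda(a)$ does not depend on the basis. If $D_a\le\theta D_b$, then $\Lambda(a)\le\theta^{1-\gamma}\Lambda(b)$. Consequently $\Lambda$ is continuous, nondecreasing, and homogeneous of degree $1-\gamma$, and $\Lambda(\mathbf 1)\min_ia_i\le\Lambda(a)\le\Lambda(\mathbf 1)$ for $a\le\mathbf 1$.*

**Proof.** The geometric mean $M\#D=D^{1/2}(D^{-1/2}MD^{-1/2})^{1/2}D^{1/2}$ of positive definite matrices commutes with congruences, is nondecreasing in each argument, and satisfies $(sM)\#(tD)=\sqrt{st}\,M\#D$ [1, Chapter 4]. As a form on $L_{n+1}/L_n$, the matrix $P_n$ is the geometric mean of $M_n$ and $|J_nf|^2=\min_{l\in L_n}D_a(f+l)$. By induction, the restriction of $R_n$ to $U_n$ is independent of the basis and satisfies $R_n^a\le\theta^{1-2^{-n}}R_n^b$. Take $n=\nu$. $\square$

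## 3 A Completely Observable Problem

Put $\rho(t)=1/\min_ip^i(t)$ and $\bar\rho(t)=\sup_{|s-t|\le2}\rho(s)$.

**Lemma 3.1.** *The stationary process $\bar\rho$ has finite moments of all orders.*

**Proof.** It suffices to treat $\sup_{[1,2]}\rho$. Let $Z^i$ be the stochastic exponential of $\sigma_0^{-1}\int_0^t(g(i)-\bar g)\,d\widehat w$. The integrand is bounded, so $Z=\max_i\sup_{[0,2]}\max(Z^i,1/Z^i)$ has all moments. With $q=\max_i|q_{ii}|$, put $\tilde p^i=e^{qt}p^i/Z^i$. By (2.3), these functions are nondecreasing, and on $[0,2]$,
$$\frac{d\tilde p^i}{dt}\ge q_{ji}Z^{-2}\tilde p^j\qquad(j\ne i).$$
Some $j$ has $\tilde p^j(0)\ge1/m$. Integrating along a path of at most $m-1$ transitions from $j$ to $i$ gives $\tilde p^i\ge cZ^{-2(m-1)}$ on $[1,2]$. Hence $\sup_{[1,2]}\rho\le CZ^{2m-1}$. $\square$

Define $(A(t)f)_i=\sum_jq_{ji}\,p^j(t)(f_j-f_i)/p^i(t)$. Then
$$|A(t)f|\le C\rho(t)\|f\|,\qquad D_{p(t)}(f)\ge\|f\|^2/\rho(t). \tag{3.1}$$

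**Lemma 3.2.** *Let $u$ be bounded and admissible, and let $\xi$ solve*
$$d\xi=(A\xi+Bu)\,dt+\sum_k\Sigma_ku\,dw^k,\qquad\xi(0)=\mathbf 1. \tag{3.2}$$
*Then*
$$\mathbb E(1+G_T(u))^2=\mathbb E\Big[\sum_ip^i(T)\xi_i(T)^2+\int_0^TD_{p(t)}(\xi(t))\,dt\Big]. \tag{3.3}$$

**Proof.** Put $x(t)=1+G_t(u)$ and $\mathcal G_t=\mathcal F_t\vee\sigma(y(s),s\le0)$. A hat on $X$, $H$, or $b_k$ below denotes conditioning on $\mathcal G_t$. The filtering equation [5] states the following. If a square-integrable semimartingale $X$ has drift $H$ and satisfies $d\langle X,w^k\rangle=b_k\,dt$ and $\langle X,w_0\rangle=0$, then
$$d\widehat X=\widehat H\,dt+\sum_k\widehat b_k\,dw^k+\sigma_0^{-1}\big(\mathbb E[Xg(\alpha)\mid\mathcal G_t]-\widehat X\bar g\big)\,d\widehat w.$$
For $\mu^i(t)=\mathbb E[x(t)1_{\{\alpha(t)=i\}}\mid\mathcal G_t]$, this reads
$$d\mu^i=\Big[\sum_jq_{ji}\mu^j+p^i(Bu)_i\Big]dt+p^i\sum_k(\Sigma_ku)_i\,dw^k+\sigma_0^{-1}\mu^i(g(i)-\bar g)\,d\widehat w.$$
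Dividing $\mu^i$ and $p^i$ by $Z^i$ removes both innovation terms, and the quotient rule shows that $(\mu^i/p^i)_i$ solves (3.2). Thus $\xi_i=\mu^i/p^i$. By Lemma 3.1, all moments of $\xi$ and $A\xi$ are bounded on $[0,T]$.

The error $\Delta=x-\xi_\alpha$ satisfies $\Delta(0)=0$ and $\mathbb E[\Delta(t)\mid\mathcal G_t,\alpha(t)]=0$. Between jumps of $\alpha$, its derivative is $-(A\xi)_\alpha$. At a jump from $i$ to $j$, it changes by $\xi_i-\xi_j$. Therefore
$$\mathbb E\Delta(T)^2=\mathbb E\int_0^T\Big[-2\Delta\,(A\xi+Q\xi)_\alpha+\sum_jq_{\alpha j}(\xi_j-\xi_\alpha)^2\Big]dt=\mathbb E\int_0^TD_p(\xi)\,dt.$$
Since $\Delta(T)$ is orthogonal to $\xi_{\alpha(T)}(T)$, (3.3) follows. $\square$

Equation (3.2) contains no integral against $y$, so we may condition on $\mathcal Y=\sigma(y(s),s\in\mathbb R)$. For a quadratic form $W$ on $\mathbb R^m$ and $e\in\mathbb R^d$, write
$$\mathcal L^eW(f)=2W(f,Be)+\sum_kW(\Sigma_ke).$$

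**Lemma 3.3.** *Let $W_t$, $0\le t\le T$, be nonnegative $\mathcal Y$-measurable quadratic forms with Lipschitz paths. Suppose that on an event $\Omega_0\in\mathcal Y$, for all $f,e$ and almost all $t$,*
$$\dot W_t(f)+2W_t(f,Af)+\mathcal L^eW_t(f)+D_{p(t)}(f)\ge0,\qquad W_T(f)\le\frac{|f|^2}{\rho(T)}. \tag{3.4}$$
*Then $V(T)\ge\mathbb E[1_{\Omega_0}W_0(\mathbf 1)]$.*

**Proof.** Let $u$ be bounded. Given $\mathcal Y$, the process $w$ is a Brownian motion, and $A$ and $W$ are deterministic and bounded. Apply Itô's formula to $W_t(\xi(t))$. It shows that the bracket in (3.3) has conditional mean at least $W_0(\mathbf 1)$ on $\Omega_0$. Off $\Omega_0$, the bracket is nonnegative. $\square$

## 4 Approximation of Optimal Costs and Controls

### 4.1 The Problem with a Frozen Filter

In this section $\nu<\infty$. Fix $a\in(0,\infty)^m$, and let $\bar e$ attain the minimum in (2.6). On $BU_\nu$, the seminorm $f\mapsto\min\{R_\nu(e)^{1/2}:e\in U_\nu,\ Be=f\}$ equals $\Lambda(a)^{1/2}$ at $\mathbf 1$. The Hahn–Banach theorem gives a row vector $\ell$ with
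$$\ell\mathbf 1=1,\qquad\Lambda(a)(\ell Be)^2\le R_\nu(e)\quad(e\in U_\nu). \tag{4.1}$$
In particular, $\ell B$ vanishes on $U_{\nu-1}$. Extend $R_0$ to $\mathbb R^d$ by $R_0(e)=\sum_k(\ell\Sigma_ke)^2$. Put $P_\nu=I$, and define $R_{\nu+1}$ as in (2.5). By (2.4) and (A2), the form $\sum_{j>n}R_j$ on $\mathbb R^d$ has kernel $U_n$, for $-1\le n\le\nu$.

Let $\beta=3\gamma/4$, and introduce the weights
$$\varepsilon_n=\varepsilon^{2^{-n}}\quad(0\le n\le\nu),\qquad\varepsilon_{\nu+1}=\varepsilon^\beta.$$
As $\varepsilon\to0$, we have $\varepsilon_n=o(\varepsilon_{n+1})$. Moreover $\varepsilon_{n+1}^2=\varepsilon_n$ for $n<\nu$, and $\varepsilon_{\nu+1}^2=o(\varepsilon_\nu)$. The form
$$N^\varepsilon(f)=\sum_{n=0}^\nu\varepsilon_{n+1}(J_nf)'P_nJ_nf$$
satisfies, for $0<\varepsilon\le1$,
$$\varepsilon R_0(e)+\sum_kN^\varepsilon(\Sigma_ke)=\sum_{n=0}^{\nu+1}\varepsilon_nR_n(e), \tag{4.2}$$
$$N^\varepsilon(f)+\varepsilon|\partial_\varepsilon N^\varepsilon(f)|\le C\varepsilon^\beta\|f\|^2. \tag{4.3}$$

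**Lemma 4.1.** *Let $\eta>0$, $\theta=(1+\eta)^{-1/3}$, and $W^{a,\varepsilon}(f)=\varepsilon(\ell f)^2+\theta N^\varepsilon(f)$. For all small $\varepsilon$ and all $f,e$,*
$$\mathcal L^eW^{a,\varepsilon}(f)+D_a(f)\ge-\frac{1+\eta}{\Lambda(a)}\,\varepsilon^{2-\gamma}(\ell f)^2. \tag{4.4}$$

**Proof.** Use (4.2) and complete the square in each $J_nf$. The left side of (4.4) is at least
$$2\varepsilon(\ell f)(\ell Be)+\theta\sum_{n=0}^{\nu+1}\varepsilon_nR_n(e)-\theta^2\sum_{n=0}^\nu\varepsilon_{n+1}^2|P_nJ_nBe|^2. \tag{4.5}$$
Suppose that nonnegative forms satisfy $\mathsf F\le\mathsf G$ on $\ker\mathsf H$. Projecting onto $\ker\mathsf H$ gives $\sqrt{\mathsf F}\le\sqrt{\mathsf G}+C\sqrt{\mathsf H}$, so $t\mathsf F\le\mathsf G+C_t\mathsf H$ for each $0<t<1$. Apply this to (2.5), to $J_\nu BU_{\nu-1}=0$, and to (4.1):
$$
\begin{aligned}
\theta^{1/2}|P_nJ_nBe|^2&\le R_n(e)+C\sum_{j>n}R_j(e)\qquad(n<\nu),\\
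|J_\nu Be|^2&\le C(R_\nu(e)+R_{\nu+1}(e)),\\
\theta\Lambda(a)(\ell Be)^2&\le R_\nu(e)+CR_{\nu+1}(e).
\end{aligned}
$$
By the first two inequalities, the last two terms of (4.5) add up to at least
$$(\theta-\theta^{3/2}-o(1))\sum_{n<\nu}\varepsilon_nR_n(e)+(\theta-o(1))\big(\varepsilon_\nu R_\nu(e)+\varepsilon_{\nu+1}R_{\nu+1}(e)\big).$$
By the third, this is at least $\theta^3\varepsilon^\gamma\Lambda(a)(\ell Be)^2$ for small $\varepsilon$. Minimizing over the number $\ell Be$ gives (4.4). $\square$

### 4.2 High-Gain Controls

We now construct controls whose gain is almost observable.

**Lemma 4.2.** *Let $1\le\nu<\infty$, $a\in(0,\infty)^m$, $h>0$, and $h_\varepsilon=h-\varepsilon^{\gamma/2}$. For small $\varepsilon$, there is a control on $[0,h]$, adapted to $w$, with gain $h_\varepsilon+X+H$. Here $X$ is a centered function of $w$, and $\mathbb E[H\mid\alpha]=0$. If the chain starts from a law $b$ with $be^{tQ}\le a$ on $[0,h]$, then, uniformly in such $b$,*
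$$\mathbb E[\varepsilon X^2+H^2]\le(1+o(1))\,h\Lambda(a)\varepsilon^\gamma.$$

**Proof.** Choose minimizers in (2.5) linearly in $v$. This gives linear maps $F_n$, $n<\nu$, with values in $U_n$, such that $J_nBF_n=P_n^{-1}$ and $R_n(F_nv)=|v|^2$. Put
$$F=-\sum_{n<\nu}\varepsilon_{n+1}^{-1}F_nJ_n,\qquad\iota=1_{[0,h_\varepsilon]},$$
and define the control by
$$u=\iota\bar e+F\zeta,\qquad d\zeta=Bu\,dt+\sum_k\Sigma_ku\,dw^k,\qquad\zeta(0)=0.$$
Thus $\zeta_i$ is the gain that would result if the regime were always $i$. Since $F$ takes values in $U_{\nu-1}$, we have $\zeta\in L_\nu$.

Let $f\in L_\nu$ and $e=\iota\bar e+Ff$. For $j<n$, both $J_nB$ and $R_n$ vanish on the range of $F_j$. For $j>n$, we have $\varepsilon_{n+1}/\varepsilon_{j+1}\to0$. Hence
$$2N^\varepsilon(f,Be)=-(2+o(1))D_a(f),$$
$$\sqrt{\varepsilon_nR_n(e)}\le|J_nf|+o(1)\big(\|f\|+\iota\varepsilon^{\gamma/2}\big)\qquad(n<\nu).$$
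Also $R_\nu(e)=\iota\Lambda(a)$ and $R_{\nu+1}(e)=0$. By (4.2),
$$\mathcal L^eN^\varepsilon(f)+\varepsilon R_0(e)+(1-o(1))D_a(f)\le(1+o(1))\,\iota\Lambda(a)\varepsilon^\gamma. \tag{4.6}$$
Itô's formula now gives
$$\mathbb E\int_0^h[\varepsilon R_0(u)+D_a(\zeta)]\,dt\le(1+o(1))\,h\Lambda(a)\varepsilon^\gamma. \tag{4.7}$$
On $L_\nu$ we have $c\varepsilon^{1/2}D_a\le N^\varepsilon\le C\varepsilon^\gamma D_a$. By (4.6), $\mathbb EN^\varepsilon(\zeta)$ is bounded at time $h_\varepsilon$ and then decays exponentially at rate $c\varepsilon^{-\gamma}$. Consequently $\mathbb E\|\zeta(h)\|^2=o(\varepsilon^\gamma)$.

Since $\ell BF=0$, we have $\ell\zeta(h)=h_\varepsilon+X$, where
$$X=\sum_k\int_0^h\ell\Sigma_ku\,dw^k,\qquad \mathbb EX^2=\mathbb E\int_0^hR_0(u)\,dt.$$
The gain equals $\zeta_{\alpha(h)}(h)$ minus the sum of the jumps of $\zeta_\alpha$. Hence
$$H=\big[\zeta_{\alpha(h)}(h)-\ell\zeta(h)\big]-\mathsf M-\int_0^h(Q\zeta)_\alpha\,dt, \tag{4.8}$$
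where $\mathsf M$ is the compensated sum of those jumps. The bracket has second moment $o(\varepsilon^\gamma)$. As $\zeta$ is independent of $\alpha$,
$$\mathbb E\mathsf M^2=\mathbb E\int_0^hD_{be^{tQ}}(\zeta)\,dt\le\mathbb E\int_0^hD_a(\zeta)\,dt.$$
Modulo $L_0$, the conditional mean of $\zeta(t)$ given $w$ up to time $s\le t$ is $e^{(t-s)BF}\zeta(s)$. In particular $\mathbb E\zeta(t)\in L_0$, which gives $\mathbb E[H\mid\alpha]=0$.

It remains to bound the integral in (4.8). For $f\in L_\nu$ and $n<\nu$, put $I_n=\varepsilon_{n+1}^{-1}\int_0^\infty|J_ne^{tBF}f|\,dt$. In the coordinates $J_n$, the matrix $BF$ is block triangular with diagonal blocks $-\varepsilon_{n+1}^{-1}P_n^{-1}$. Variation of constants gives $I_n\le C(\|f\|+\sum_{n<j<\nu}I_j)$. By downward induction, $\int_0^\infty\|e^{tBF}f\|\,dt\le C\varepsilon^\gamma\|f\|$. Therefore
$$\mathbb E\Big(\int_0^h(Q\zeta)_\alpha\,dt\Big)^2\le C\,\mathbb E\int_0^h\|\zeta(s)\|\int_s^h\|e^{(t-s)BF}\zeta(s)\|\,dt\,ds\le C\varepsilon^{2\gamma}.$$
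Thus $\mathbb EH^2\le\mathbb E\int_0^hD_a(\zeta)\,dt+o(\varepsilon^\gamma)$, and (4.7) completes the proof. $\square$

Next we let $a$ follow the filter. Write $\mathbb E_i$ for expectation given $\alpha(0)=i$.

**Lemma 4.3.** *Let $1\le\nu<\infty$ and $0<K_1<K$. There is $\tau>0$ such that, for all small $\varepsilon$, some admissible control on $[0,\tau]$ has gain $Y+H$, where $Y$ is $\mathcal F_\tau$-measurable, $\mathbb E[H\mid\alpha,y]=0$, and*
$$\mathbb E_i[\varepsilon(1+Y)^2+H^2]\le\varepsilon-K_1\tau\varepsilon^{2-\gamma}\qquad\text{for every }i. \tag{4.9}$$

**Proof.** Fix a small $\eta>0$. Choose a continuous $\varphi$, compactly supported in the open simplex, with $0\le\varphi\le1/\Lambda$ and $\mathbb E\varphi(p(0))>(1-\eta)K$. By compactness, there are $h>0$ and a finitely valued Borel map $a(\cdot)$ on its support such that
$$be^{tQ}\le a(b)\le(1+\eta)b\qquad(0\le t\le h).$$

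First let the chain start from $\pi$. Let $b_j$ be the conditional law of $\alpha(jh)$ given $y$ on $[0,jh]$. By stationarity and martingale convergence, $b_j$ converges in law to $p(0)$. On $[jh,(j+1)h]$, $0\le j<n$, use the control of Lemma 4.2 for $a(b_j)$, driven by the increments of $w$ and multiplied by $-\varepsilon^{1-\gamma}\varphi(b_j)$. Use zero if $\varphi(b_j)=0$. The gain is $Y+H$, where
$$Y=-\varepsilon^{1-\gamma}\sum_j\varphi(b_j)(h_\varepsilon+X_j),\qquad H=-\varepsilon^{1-\gamma}\sum_j\varphi(b_j)H_j.$$
Given $(\alpha,y)$, the pairs $(X_j,H_j)$ are independent and centered. Put $\Theta=h\sum_j\varphi(b_j)$, which is bounded for fixed $n$. Since $\gamma<1$, the conditional mean of $\varepsilon(1+Y)^2+H^2$ is
$$\varepsilon-2\varepsilon^{2-\gamma}\Theta+\varepsilon^{2-2\gamma}\sum_j\varphi(b_j)^2\,\mathbb E[\varepsilon X_j^2+H_j^2\mid\alpha,y]+o(\varepsilon^{2-\gamma}),$$
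with a uniform remainder. By Lemmas 2.2 and 4.2, the third term has mean at most $(1+\eta+o(1))\varepsilon^{2-\gamma}\mathbb E\Theta$.

Now precede this control by an idle period of length $t_0$, so long that every row of $e^{t_0Q}$ lies between $(1-\eta)\pi$ and $(1+\eta)\pi$. From any initial state, the means of the nonnegative quantities above change by factors in $[1-\eta,1+\eta]$. The left side of (4.9) is therefore at most
$$\varepsilon-\big[2(1-\eta)-(1+\eta)^2-o(1)\big]\varepsilon^{2-\gamma}\,\mathbb E\Theta.$$
Fix $n$ so large that $\mathbb E\Theta\ge(1-\eta)K\tau$, where $\tau=t_0+nh$. If $\eta$ was chosen small enough, (4.9) follows. $\square$

## 5 Growth Rates

**Theorem 5.1.** *Assume* (A1)–(A2), *let $\nu<\infty$, and let $K$ be given by* (2.6). *As $T\to\infty$,*
$$\frac{\log S(T)}T\to K\quad\text{if }\nu=0,\qquad\quad S(T)\sim\big[(1-2^{-\nu})KT\big]^{2^\nu/(2^\nu-1)}\quad\text{if }\nu\ge1.$$

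**Proof.** Put $\Phi(x)=\int_1^xv^{-\gamma}dv$. By (2.2), both assertions say that $\Phi(1/V(T))/T\to K$.

*Step 1: the lower limit.* If $\nu=0$, then $\Lambda=1/K$ is constant, and $\bar e'\sigma(i)$ does not depend on $i$. With $x(0)=1$, the feedback $u=-Kx\bar e$ is therefore adapted to $w$. As in [14], it gives $\mathbb Ex(T)^2=e^{-KT}$.

Let $\nu\ge1$ and $0<K_1<K$. Take $\tau$ from Lemma 4.3. Fix $\delta>0$ so small that (4.9) holds for $\varepsilon\le\delta$ and $K_1\tau\delta^{1-\gamma}<1$. Fix $e$ with $Be=\mathbf 1$, and put
$$T_0=\max_i|e'\sigma(i)|^2/\delta,\qquad n=\lfloor(T-T_0)/\tau\rfloor,$$
$$\delta_n=\delta,\qquad\delta_{j-1}=\delta_j-K_1\tau\delta_j^{2-\gamma}.$$
Start with $z_0=1$. In the $j$th period of length $\tau$, use $z_{j-1}$ times the control of Lemma 4.3 with $\varepsilon=\delta_j$, driven by the increments of $(w,y)$ in that period. Set $z_j=z_{j-1}(1+Y_j)$, which is observable. After $n$ periods, hold $-z_ne/T_0$ for a time $T_0$, and then stop. This gives
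$$1+G_T=\sum_{j=1}^nz_{j-1}H_j-\frac{z_n}{T_0}\int_{n\tau}^{n\tau+T_0}e'\sigma(\alpha)\,dw.$$
Given $(\alpha,y)$, these terms are martingale differences. Applying the Markov property and (4.9) for $j=n,\dots,1$, we obtain
$$V(T)\le\mathbb E\Big[\delta_nz_n^2+\sum_{j=1}^nz_{j-1}^2H_j^2\Big]\le\delta_0.$$
By convexity, $\delta_{j-1}^{\gamma-1}\ge\delta_j^{\gamma-1}+(1-\gamma)K_1\tau$. Hence $\Phi(1/V(T))\ge K_1n\tau$. In both cases, $\liminf\Phi(1/V(T))/T\ge K$.

*Step 2: discretizing the filter.* Fix $0<\eta<1/4$. Let $1/h$ be a positive integer and $\mathcal C=\{h,2h,\dots,1\}^m$. Let $b_j$ be $1-\eta$ times the componentwise minimum of $p$ on $[(j-1)h,(j+1)h]$. If $b_j\ge h\mathbf 1$, round it down to a point $a_j\in\mathcal C$. Otherwise put $a_j=(\min_ib_j^i)\mathbf 1$.

Let $\chi_j(t)=(1-|t/h-j|)^+$, so that $\sum_j\chi_j=1$. On the support of $\chi_j$,
$$\frac{\mathbf 1}{4\bar\rho(t)}\le a_j\le(1-\eta)p(t). \tag{5.1}$$
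As $h\to0$, we have $a_0\to(1-\eta)p(0)$. By Lemmas 2.2 and 3.1 and dominated convergence, we can fix $h$ with $\mathbb E[1/\Lambda(a_0)]<(1+2\eta)K$. Constants may now depend on $\eta$ and $h$.

Write $a_j=\vartheta_jc_j$, where either $\vartheta_j=1$ and $c_j\in\mathcal C$, or $\vartheta_j<h$ and $c_j=\mathbf 1$. Define
$$W_j^\varepsilon(f)=\vartheta_jW^{c_j,\varepsilon/\vartheta_j}(f)=\varepsilon(\ell_jf)^2+N_j^\varepsilon(f).$$
The set $\mathcal C$ is finite and $\Lambda$ is homogeneous. Hence, whenever $\varepsilon/\vartheta_j\le c$, the form $W_j^\varepsilon$ satisfies (4.4) with $a=a_j$, and $N_j^\varepsilon$ satisfies (4.3). The constants do not depend on $j$.

*Step 3: verification.* Put $\psi(t)=\sum_j\chi_j(t)/\Lambda(a_j)$, so that $c\le\psi\le C\bar\rho$. For $\varepsilon_*\in(0,1)$ to be chosen, define
$$\dot\varepsilon=(1+2\eta)\psi\,\varepsilon^{2-\gamma},\quad\varepsilon(T)=\varepsilon_*,\qquad W_t=\sum_j\chi_j(t)W_j^{\varepsilon(t)}.$$
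We claim that (3.4) holds if $\bar\rho^3\varepsilon^\beta$ stays below a sufficiently small constant on $[0,T]$. By (5.1), this condition makes the estimates of Step 2 available.

Write $z=\pi f$ and $\mathcal R=\bar\rho\,(\varepsilon|z|\|f\|+\varepsilon^\beta\|f\|^2)$. We have $|\ell_jf-z|\le C\|f\|$, $\sum_j\dot\chi_j=0$, and $\dot\varepsilon\le C\bar\rho\varepsilon$. Using (3.1), (4.3), (4.4), and (5.1), we get
$$
\begin{aligned}
\dot W_t(f)&\ge(1+2\eta)\psi\varepsilon^{2-\gamma}z^2-C\mathcal R,\\
2W_t(f,Af)&\ge-C\mathcal R,\\
\mathcal L^eW_t(f)+D_p(f)&\ge-(1+\eta)\psi\varepsilon^{2-\gamma}z^2+\eta\|f\|^2/\bar\rho-C\mathcal R.
\end{aligned}
$$
Add these inequalities and minimize over $z$. The sum is at least
$$\big(\eta/\bar\rho-C\bar\rho\varepsilon^\beta-C\bar\rho^2\varepsilon^\gamma\big)\|f\|^2.$$
This is nonnegative when $\bar\rho^3\varepsilon^\beta$ is small, because $\beta<\gamma$. Under the same condition, $W_T(f)\le C\varepsilon_*^\beta|f|^2\le|f|^2/\rho(T)$. The claim follows.

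By Lemma 3.1 and a union bound over unit intervals, there is $C_1$, independent of $T$, such that
$$\Omega_0=\{\bar\rho(t)^4\le C_1(1+T-t)^\beta\text{ for all }t\le T\}$$
has probability at least $1-\eta$. Since $\dot\varepsilon\ge c\varepsilon^2$, we have $\varepsilon(t)\le\min\{\varepsilon_*,C/(1+T-t)\}$. Thus $\bar\rho^3\varepsilon^\beta\le C\varepsilon_*^{\beta/4}$ on $\Omega_0$. Fix $\varepsilon_*$ small, independently of $T$. Lemma 3.3 gives $V(T)\ge\mathbb E[1_{\Omega_0}\varepsilon(0)]$.

*Step 4: the upper limit.* The equation for $\varepsilon$ yields
$$\Phi(1/\varepsilon(0))=\Phi(1/\varepsilon_*)+(1+2\eta)\int_0^T\psi\,dt.$$
By the ergodic theorem, this is at most $(1+2\eta)^2KT$ with probability tending to one. For large $T$, it follows that
$$\Phi\big((1-2\eta)/V(T)\big)\le(1+2\eta)^2KT.$$
Letting $T\to\infty$ and then $\eta\to0$ gives $\limsup\Phi(1/V(T))/T\le K$. $\square$

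**Theorem 5.2.** *Assume* (A1)–(A2) *and $\nu=\infty$. Then $S(T)/T$ converges to a finite limit. The limit is positive unless $S\equiv0$. In particular, it is positive if $\pi B\ne0$.*

**Proof.** Let $L$ and $U$ be the eventual values of $L_n$ and $U_n$. Then $BU\subset L$ and $\mathbf 1\notin BU$. Choose $\ell$ with $\ell\mathbf 1=1$ and $\ell BU=0$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. The form $\sum_k|\Pi\Sigma_ke|^2$ has kernel $U$, so
$$(\ell Be)^2+|\Pi Be|^2\le C\sum_k|\Pi\Sigma_ke|^2. \tag{5.2}$$
For a small constant $c_1$, let $\omega$ interpolate linearly the values $c_1/\bar\rho(j)^2$ at the integers $j$. Then $\omega,|\dot\omega|\le c_1/\rho^2$ and $\sup_t\mathbb E[1/\omega(t)]<\infty$. Put
$$W_t(f)=\varepsilon(t)(\ell f)^2+\omega(t)|\Pi f|^2.$$
By (5.2), (3.1), and $|\Pi f|\le C\|f\|$,
$$
\begin{aligned}
\mathcal L^eW_t(f)&\ge-C\varepsilon^2(\ell f)^2/\omega-C\omega\|f\|^2,\\
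2W_t(f,Af)&\ge-C\rho^3\varepsilon^2(\ell f)^2-\Big(\frac1{2\rho}+C\rho\omega\Big)\|f\|^2.
\end{aligned}
$$
The left side of the first inequality in (3.4) is therefore at least
$$\big[\dot\varepsilon-C_2(\rho^3+1/\omega)\varepsilon^2\big](\ell f)^2+\big(\tfrac12-C_2c_1\big)\|f\|^2/\rho,$$
with $C_2$ independent of $c_1$. Define
$$\frac1{\varepsilon(t)}=\frac{\rho(T)}{c_1}+C_2\int_t^T(\rho^3+1/\omega)\,ds.$$
For small $c_1$, both conditions in (3.4) hold almost surely. Lemmas 3.1 and 3.3 and Jensen's inequality give $V(T)\ge1/\mathbb E[1/\varepsilon(0)]\ge c/(1+T)$. Thus $S(T)\le C(1+T)$.

Next take a control on $[0,h]$ with gain $G$. Repeat it on intervals separated by idle periods of length $t_0\ge1$, each copy using only the increments of $(w,y)$ in its own interval. The gains are identically distributed. Conditioning on the chain at the facing endpoints shows that copies $l$ places apart have covariance at most $Ce^{-clt_0}\operatorname{Var}G$, with constants depending only on $Q$. Hence
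$$\liminf_{T\to\infty}\frac{S(T)}T\ge\frac{S(h)}{(h+t_0)(1+Ce^{-ct_0})}. \tag{5.3}$$
Take the upper limit as $h\to\infty$, and then let $t_0\to\infty$. This proves convergence. By (5.3), the limit is positive if some $S(h)>0$. If $\pi B\ne0$, a constant control has a nonzero mean gain, so this is the case. $\square$

## 6 Examples and Further Remarks

### 6.1 Examples

**Example 6.1.** Let $m=d=2$, $B(i)=(b_i,\mu)$, and $\sigma(i)=\operatorname{diag}(s,s_i)$, where $\mu\ne0$ and $s,s_1,s_2>0$. If $s_1=s_2$, then $\nu=0$. If $s_1\ne s_2$ and $b_1=b_2=0$, then $\nu=\infty$, and the growth is linear.

If $s_1\ne s_2$ and $b_1\ne b_2$, then $U_0$ is the first coordinate axis, $L_1=\mathbb R^2$, and $\nu=1$. The recursion (2.5) gives
$$\Lambda(a)=\frac{s(s_1-s_2)^2}{\mu^2|b_1-b_2|}\sqrt{a_1q_{12}+a_2q_{21}}.$$
Therefore
$$S(T)\sim\frac{\mu^4(b_1-b_2)^2}{4s^2(s_1-s_2)^4}\Big(\mathbb E\big[(p^1(0)q_{12}+p^2(0)q_{21})^{-1/2}\big]\Big)^2\,T^2.$$
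Thus the first node raises the order from $T$ to $T^2$, even if its average excess rate is zero and $g$ is constant. The sensor enters only through the conditional jump intensity. If $q_{12}=q_{21}$, it has no effect on the leading term.

**Example 6.2.** Let $n\ge1$ and $m=d=n+1$, and put
$$B(i)=(i,i^2,\dots,i^n,1),\qquad\sigma(i)=\operatorname{diag}(1,i,\dots,i^n).$$
For $l\le n$, induction shows that $L_l$ consists of the polynomials in $i$ of degree at most $l$, and that $U_l$ is spanned by the first $l+1$ coordinate vectors. For $l<n$, the space $BU_l$ is spanned by $i,\dots,i^{l+1}$ and does not contain $\mathbf 1$, whereas $BU_n$ does. Hence $\nu=n$, and every exponent in Theorem 5.1 occurs.

### 6.2 Further Remarks

The system solved numerically in [13] replaces $B(\alpha)$ and $\sigma(\alpha)$ by their filter estimates. Summing the equations for $\mu^i$ in Lemma 3.2 shows that, under (A2), this describes the conditional mean of the flow. The conditional variance is left out. If some $e$ has $B(i)e>0$ for all $i$, the feedback $u=-\delta xe$, with $\delta>0$ small, makes $\mathbb Ex(T)^2$ decay exponentially in that system. Its slope therefore grows exponentially. By Theorems 5.1 and 5.2, the true $S(T)$ is $O(T^2)$ unless $\nu=0$.

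A better sensor does not remove this gap, since $\nu$ does not depend on it. If $\nu<\infty$ and $q_{ij}>0$ for all $i\ne j$, then $D_a\ge cD_{\mathbf 1}$ for all probability vectors $a$. By Lemma 2.2, the constant $K$ then lies between two positive bounds that are independent of $g$ and $\sigma_0$.

A finite index requires $U_0\ne\{0\}$. Thus $\nu=\infty$ for generic volatilities, and in that case we have proved that $S(T)/T$ converges but have not found a formula for the limit. Regime-dependent riskless rates and time-dependent $B$ and $\sigma$, which [13] allows, are not covered. If controls are confined to a compact neighborhood of the origin, scaling shows that $S(T)$ remains the supremum of the ratio of squared excess mean to variance, but it need not determine the whole frontier.

## References

[1] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, Princeton, 2007.

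[2] T. Björk, Finite dimensional optimal filters for a class of Itô-processes with jumping parameters, *Stochastics*, **4** (1980), 167–183.

[3] D.B. Brown, J.E. Smith, and P. Sun, Information relaxations and duality in stochastic dynamic programs, *Oper. Res.*, **58** (2010), 785–801.

[4] R.J. Elliott, T.K. Siu, and A. Badescu, On mean-variance portfolio selection under a hidden Markovian regime-switching model, *Economic Modelling*, **27** (2010), 678–686.

[5] M. Fujisaki, G. Kallianpur, and H. Kunita, Stochastic differential equations for the non linear filtering problem, *Osaka J. Math.*, **9** (1972), 19–40.

[6] M.L.J. Hautus and L.M. Silverman, System structure and singular control, *Linear Algebra Appl.*, **50** (1983), 369–402.

[7] V. Krishnamurthy, E. Leoff, and J. Sass, Filterbased stochastic volatility in continuous-time hidden Markov models, arXiv:1602.05323, 2016.

[8] M. Mania, R. Tevzadze, and T. Toronjadze, Mean-variance hedging under partial information, *SIAM J. Control Optim.*, **47** (2008), 2381–2409.

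[9] H. Markowitz, Portfolio selection, *J. Finance*, **7** (1952), 77–91.

[10] J.F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.*, **10** (2000), 1228–1248.

[11] W.M. Wonham, Some applications of stochastic differential equations to optimal nonlinear filtering, *SIAM J. Control*, **2** (1965), 347–369.

[12] J. Xiong and X.Y. Zhou, Mean-variance portfolio selection under partial information, *SIAM J. Control Optim.*, **46** (2007), 156–175.

[13] Z. Yang, G. Yin, and Q. Zhang, Mean-variance type controls involving a hidden Markov chain: Models and numerical approximation, arXiv:1401.4478, 2014.

[14] X.Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: A stochastic LQ framework, *Appl. Math. Optim.*, **42** (2000), 19–33.

[15] X.Y. Zhou and G. Yin, Markowitz's mean-variance portfolio selection with regime switching: A continuous-time model, *SIAM J. Control Optim.*, **42** (2003), 1466–1482.
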